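\documentclass[a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\Dx}{\Delta_\xi}
\newcommand{\one}{\mathbf{1}}

\title{Jump-Diffusion Risk-Sensitive Asset Management\\ with Unknown Co-Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
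In the jump-diffusion factor model of Davis and Lleo, factors and asset prices never jump together. We keep the dynamics of each, let the dependence between their jumps be arbitrary, and determine all possible values of the risk-sensitive investment problem. We assume bounded Lipschitz coefficients, nondegenerate diffusion, bounded factor jumps, square-integrable price jumps and compact convex investment constraints. Jumps may have infinite variation. The values form an interval. Its endpoints are given by the classical solutions of two integro-differential equations whose Hamiltonians contain a Hardy--Littlewood rearrangement, and the game between the investor and the coupling has a saddle point in feedback form. If the solvency region is bounded, the model without co-jumps lies strictly inside the interval, apart from an explicit degenerate case. For one long-only asset and one factor satisfying monotonicity conditions, the extremes are the two complete-dependence L\'evy copulas. In general no L\'evy copula is extremal. For exchangeable credit risks with a sufficient average premium, the robust portfolio is equally weighted exactly when the centred premia lie in a permutohedron.
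\end{abstract}

\section{Introduction}
A risk-sensitive investor with risk aversion $\theta>0$ chooses an allocation strategy so as to maximize
\begin{equation}\label{crit}
 -\frac1\theta\ln\E\big[e^{-\theta\ln V_T}\big],
\end{equation}
where $V_T$ is terminal wealth. Following Bielecki and Pliska \cite{BP} and Kuroda and Nagai \cite{KN}, the growth rates of the assets are driven by a factor process $X$. Davis and Lleo \cite{DL} allow both the prices and the factors to jump. They study the smoothness of the value function and the optimal feedback under the hypothesis, their Assumption 3, that the two kinds of jump never occur at the same time.

This hypothesis can be read as the choice of a coupling. The model prescribes one L\'evy measure for the prices and another for the factors, and Assumption 3 joins them independently. Many other couplings give the same law for $X$ and the same drift, volatility and jump intensities for the prices. They differ only in which rare events coincide. We ask the following question. \emph{Over all couplings of the two sources of jumps, how high and how low can the optimal value be, where does the model of \cite{DL} lie in that range, and how should one invest if the coupling is unknown?}

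We admit every coupling in which both noises remain L\'evy processes in a common filtration, so the dependence may change with time and with the past. Under Assumptions \ref{A1}--\ref{A3} below (bounded Lipschitz coefficients, nondegenerate diffusion, bounded factor jumps, square-integrable price jumps, compact convex constraints), the answer has three parts.

First, the optimal values fill an interval $[\Phi^-,\Phi^+]$ whose endpoints are smooth functions of time and of the factor. There are a least favourable coupling and a feedback strategy which form a saddle point (Theorem \ref{main}). The least favourable coupling ranks the price jumps by their effect on the portfolio, ranks the factor jumps by their effect on $\Phi^-$, and matches the two rankings.

Second, we characterize when a constant coupling is least favourable (Theorem \ref{rigid}). If the solvency region is bounded, excluding co-jumps is neither the worst nor the best case, unless the investor holds only cash wherever factor jumps affect the value (Corollary \ref{strict}). With one long-only asset, one factor, factor-independent volatility and monotone coefficients, the extremes are two fixed L\'evy copulas, the same for every $\theta$ and $T$ (Theorem \ref{mono}). Without monotonicity there may be no extremal L\'evy copula (Example \ref{ex}).

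Third, the robust portfolio is insensitive to the risk premia on explicit convex sets. If the cash portfolio is interior to the constraints, we find the exact set of premia for which it is optimal (Proposition \ref{cash}). For exchangeable credit risks with a sufficient average premium, the portfolio is equally weighted exactly on a permutohedron of premia (Theorem \ref{equal}).

Portfolio problems with a \emph{specified} co-jump law are treated in \cite{LLP,OR,ADL}, and Nutz \cite{Nutz} gives the Bellman equation in a general semimartingale model. The robust results closest to ours are those of Neufeld and Nutz \cite{NN}, where the L\'evy triplet of the prices is uncertain and there is no factor, and of Fouque, Pun and Wong \cite{FPW}, where a Brownian correlation is uncertain. See also \cite{JLZ} for ambiguous price jumps. Here the triplet of the prices is known exactly, and the uncertainty acts only through the nonlocal term of the Bellman equation. We borrow the passage from a local to a global saddle point from \cite{NN}.

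Couplings of L\'evy measures appear in \cite{KT,GMS}, and their ordering in \cite{BBM}. Kang and Lim \cite{KL} and Lim and Ooi \cite{LO} solve the uncontrolled coupling problem for two L\'evy processes with quadratic cost, where the optimizer is again a L\'evy process. Our class of couplings is the immersion class used in \cite{LO}. In one-period problems, ambiguity is known to produce no-trade intervals \cite{DW}, and equal weights in the limit of large ambiguity \cite{PPW}. Unknown dependence \emph{between assets} tends instead to concentrate the portfolio \cite{PP,LL}. We know of no earlier solution of a dynamic investment problem over all couplings of price and factor jumps.

Section \ref{s2} describes the model and Section \ref{s3} states the main result. We solve the equations in Section \ref{s4} and verify optimality in Section \ref{s5}. Sections \ref{s6} and \ref{s7} study constant couplings and the robust portfolio. Three auxiliary lemmas are proved in the Appendix.

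\section{Analytical Setting}\label{s2}
There are $m$ risky assets, a money market account and $n$ factors. Put $\mathbf Y=\R^m\setminus\{0\}$ and $\mathbf Z=\R^d\setminus\{0\}$. The noise consists of an $(m+n)$-dimensional Brownian motion $W$ and two purely discontinuous L\'evy martingales: $L$, with L\'evy measure $\mu$ on $\mathbf Y$, and $Z$, with L\'evy measure $\nu$ on $\mathbf Z$. We write $\tilde N$ for the compensated jump measure of $Z$. A prime denotes transposition.

\subsection{Factor Dynamics}
Starting from $X_t=x$, the factors follow
\begin{equation}\label{X}
 dX_s=b(s,X_s)\,ds+\Lambda(s,X_s)\,dW_s+\int_{\mathbf Z}\xi(s,X_{s-},z)\,\tilde N(ds,dz).
\end{equation}

\begin{assumption}\label{A1}
The functions $b,\Lambda$ are bounded and Lipschitz on $[0,T]\times\R^n$, and $\Lambda\Lambda'\ge\eta I$ for some $\eta>0$. The measure $\nu$ has bounded support and $\int|z|^2d\nu<\infty$. The function $\xi$ is Borel, $|\xi(t,x,z)|\le K|z|$, and $\xi(\cdot,\cdot,z)$ is Lipschitz with constant $K|z|$.
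\end{assumption}

\subsection{Asset Market Dynamics}
The money market account grows at rate $a_0(s,X_s)$, and the risky prices satisfy
\[
 \frac{dS^i_s}{S^i_{s-}}=a_i(s,X_s)\,ds+\Sigma_i(s,X_s)\,dW_s+dL^i_s,\qquad i=1,\dots,m .
\]

\begin{assumption}\label{A2}
The functions $a_0,a,\Sigma$ are bounded and Lipschitz, and $\Sigma\Sigma'\ge\eta I$. The measure $\mu$ is carried by $[-1,\infty)^m$ and $\int|y|^2d\mu<\infty$.
\end{assumption}

\subsection{Portfolio Dynamics and Investment Constraints}
A \emph{strategy} is a predictable process $h$ of portfolio proportions with values in a set $\cJ\subset\R^m$. With $\hat a=a-a_0\one$, wealth satisfies $V_t=1$ and
\[
 dV_s=V_{s-}\big[(a_0+h_s'\hat a)\,ds+h_s'\Sigma\,dW_s+h_s'\,dL_s\big].
\]
Define
\[
 A_h(y)=(1+h'y)^{-\theta}-1,\qquad \Psi_h(y)=A_h(y)+\theta h'y\ \ge0,\qquad F(h)=\int\Psi_h\,d\mu .
\]

\begin{assumption}\label{A3}
The set $\cJ$ is compact and convex, $1+h'y\ge0$ for $h\in\cJ$ and $y\in\operatorname{supp}\mu$, and $F(h^\circ)<\infty$ for some $h^\circ\in\cJ$.
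\end{assumption}

The function $F:\cJ\to[0,\infty]$ is convex, and lower semicontinuous by Fatou's lemma. It may be infinite, because $\cJ$ may reach the boundary of the solvency region. Unlike \cite{DL}, we do not require factor jumps of finite variation. On the other hand, our price jumps are time-homogeneous and the Lipschitz constant of $\xi$ scales with $|z|$.

\subsection{Markets and Co-Jump Intensities}
\begin{definition}
A \emph{market} $\fm$ on $[t,T]$ is a filtered probability space, satisfying the usual conditions, which carries $W$, $L$ and $Z$, each with the law prescribed above and with increments independent of the past of the filtration.
\end{definition}

In every market $W$ is independent of $Z$, so the law of $X$ is always the same. Nothing is assumed about the joint law of $L$ and $Z$. Let $\Gamma$ be the set of measures $\sigma$ on $\mathbf Y\times\mathbf Z$ whose marginals satisfy $\sigma_1\le\mu$ and $\sigma_2\le\nu$. We give $\Gamma$ the vague topology.

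\begin{lemma}\label{markets}
In every market, the point process of the triples $(s,\Delta L_s,\Delta Z_s)$ with both jumps nonzero has compensator $\sigma_s(dy,dz)\,ds$ for a predictable $\Gamma$-valued process $\sigma_s$. Conversely, given $(t,x)$ and a Borel map $\sigma:[0,T]\times\R^n\to\Gamma$, there is a market with $\sigma_s=\sigma(s,X_{s-})$.
\end{lemma}

We call $\sigma_s$ the \emph{co-jump intensity}. The model without simultaneous jumps is $\sigma_s=0$. A constant $\sigma$ makes $(L,Z)$ a L\'evy process and corresponds to a fixed L\'evy copula.

For $\varphi\ge0$ on $\mathbf Y$ or $\mathbf Z$, let $\varphi^*$ be its decreasing rearrangement on $(0,\infty)$ with respect to $\mu$ or $\nu$. For $f$ on $\mathbf Y$ and $k$ on $\mathbf Z$ put
\[
 \langle f,k\rangle=\int_0^\infty\big[(f^+)^*(k^+)^*+(f^-)^*(k^-)^*\big](r)\,dr .
\]
The following is a form of the Hardy--Littlewood inequality \cite{HLP}.

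\begin{lemma}\label{HL}
The set $\Gamma$ is convex, compact and metrizable. If $f\in L^1(\mu)+L^2(\mu)$ and $k\in L^2(\nu)\cap L^\infty(\nu)$, then $\sigma\mapsto\int f(y)k(z)\,d\sigma$ is finite and continuous on $\Gamma$. Its maximum is $\langle f,k\rangle$ and its minimum is $-\langle f,-k\rangle$.
\end{lemma}

\subsection{Problem Formulation}
Fix a nonempty closed convex set $\cK\subset\Gamma$, and let $\mathfrak M(\cK)$ be the class of markets with $\sigma_s\in\cK$ almost everywhere. The case of main interest is $\cK=\Gamma$. Smaller sets describe partial information and will also be used in the proofs. Put
\[
 I(t,x;\fm,h)=-\frac1\theta\ln\E\big[V_T^{-\theta}\big]\in[-\infty,\infty),\qquad
 \Phi(t,x;\fm)=\sup_hI(t,x;\fm,h).
\]
A feedback strategy $h(s,X_{s-})$ can be used in every market, without knowing which market it is.

\section{Dynamic Programming and the Value Functions}\label{s3}
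\subsection{The Equations for the Extremal Values}
Write $\Dx u(t,x,z)=u(t,x+\xi(t,x,z))-u(t,x)$. The generator of $X$ is $\cL=\cL_0+\cI$, where
\[
 \cL_0u=b'Du+\tfrac12\operatorname{tr}(\Lambda\Lambda'D^2u),\qquad \cI u=\int(\Dx u-\xi'Du)\,d\nu .
\]
Let $g=g_1+F/\theta$, with $g_1=\frac12(\theta+1)h'\Sigma\Sigma'h-a_0-h'\hat a$. For $F(h)<\infty$ and $\sigma\in\Gamma$ define
\begin{equation}\label{Q}
 Q^{h,\sigma}u=\theta gu-\theta h'\Sigma\Lambda'Du+\int A_h(y)\,\Dx u(z)\,\sigma(dy,dz).
\end{equation}
The two Hamiltonians are
\[
 H^-u=\inf_{h}\max_{\sigma\in\cK}Q^{h,\sigma}u,\qquad H^+u=\inf_{h}\min_{\sigma\in\cK}Q^{h,\sigma}u,
\]
where $h$ ranges over $\cJ\cap\{F<\infty\}$. We shall solve
\begin{equation}\label{HJB}
 \partial_tu+\cL u+H^\pm u=0\ \text{ on }[0,T]\times\R^n,\qquad u(T,\cdot)=1 .
\end{equation}
For $\cK=\{0\}$ this is the exponentially transformed equation of \cite{DL}, with all jumps compensated. For $\cK=\Gamma$, Lemma \ref{HL} gives
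\begin{equation}\label{explicit}
 H^{\mp}u=\inf_h\big\{\theta gu-\theta h'\Sigma\Lambda'Du\pm\langle A_h,\pm\Dx u\rangle\big\}.
\end{equation}

Let $\mathcal C_+$ be the class of functions $u$ such that $u,\partial_tu,Du,D^2u$ are bounded and continuous and $\inf u>0$. We denote by $\mathcal C^\alpha$ and $\mathcal C^{2+\alpha}$ the parabolic H\"older spaces $H^{\alpha,\alpha/2}$ and $H^{2+\alpha,1+\alpha/2}$ of \cite{LSU}.

\subsection{Main Result}
\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold, let $\theta>0$, and let $\cK\subset\Gamma$ be nonempty, closed and convex.
\begin{enumerate}[1.]
\item For each sign, \eqref{HJB} has exactly one solution $u^\pm\in\mathcal C_+$. It belongs to $\mathcal C^{2+\alpha}$ for every $\alpha\in(0,1)$. Put $\Phi^\pm=-\theta^{-1}\ln u^\pm$.
\item The infimum in $H^-u^-$ is attained at a unique point $\hat h(t,x)$, which is H\"older continuous. There is a Borel map $\hat\sigma:[0,T]\times\R^n\to\cK$ such that a market $\hat\fm$ with co-jump intensity $\hat\sigma(s,X_{s-})$ satisfies
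\begin{equation}\label{saddle}
 I(t,x;\hat\fm,h)\le\Phi^-(t,x)\le I(t,x;\fm,\hat h)
\end{equation}
for every strategy $h$ in $\hat\fm$ and every $\fm\in\mathfrak M(\cK)$.
\item $\{\Phi(t,x;\fm):\fm\in\mathfrak M(\cK)\}=[\Phi^-(t,x),\Phi^+(t,x)]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is Proposition \ref{exist}. The maps $\hat h$ and $\hat\sigma$ are constructed in Proposition \ref{local}. Proposition \ref{verif} gives \eqref{saddle} and part 3.
\end{proof}

Assumptions \ref{A1}--\ref{A3} are in force from now on.

\section{Existence of a Classical Solution}\label{s4}
The main obstacle is that $A_h$ is unbounded near the boundary of the solvency region, so the Hamiltonians are not globally Lipschitz. The proof takes four steps. We write $H$ for either Hamiltonian.

\smallskip\noindent\emph{Step 1: Estimates.} The co-jump term is of first order, even for jumps of infinite variation, and its singular part is controlled by $F(h)$.

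\smallskip\noindent\emph{Step 2: Comparison.} For $R\ge F(h^\circ)$, let $H_R$ be the Hamiltonian with $h$ restricted to the compact convex set $\cJ_R=\{h\in\cJ:F(h)\le R\}$. It satisfies a comparison principle.

\smallskip\noindent\emph{Step 3: The truncated equation.} A fixed point argument gives a solution $u_R$, with positive upper and lower bounds independent of $R$.

\smallskip\noindent\emph{Step 4: Removal of the truncation.} Only portfolios with $F(h)\le C(1+\sup|Du_R|)$ matter. This growth is slow enough to give a Schauder estimate independent of $R$.

\subsection{Estimates}
Fix $\alpha\in(0,1)$. On a strip $[t_0,t_1]\times\R^n\subset[0,T]\times\R^n$, let $|\cdot|_0$, $|\cdot|_\alpha$ and $|\cdot|_{2+\alpha}$ be the supremum and H\"older norms, and put $|u|_{1+\alpha}=|u|_\alpha+|Du|_\alpha$. We use the interpolation inequality $|u|_{1+\alpha}\le\varepsilon|u|_{2+\alpha}+C_\varepsilon|u|_0$. We also use \cite[Theorem IV.5.1]{LSU}: for $f\in\mathcal C^\alpha$ and $\psi\in C^{2+\alpha}(\R^n)$, the problem $\partial_tu+\cL_0u=f$, $u(t_1,\cdot)=\psi$ has a unique solution in $\mathcal C^{2+\alpha}$, and
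\begin{equation}\label{schauder}
 |u|_{2+\alpha}\le C_0\big(|f|_\alpha+|\psi|_{2+\alpha}\big),\qquad C_0\ge1.
\end{equation}
The constants can be chosen independent of the strip. For $C_0$, this follows by extending $f$ and the coefficients backwards, constant in time, to a strip of height $T$.

\begin{lemma}\label{est}
For $\varepsilon>0$, $F(h)<\infty$ and $\sigma\in\Gamma$,
\[
 |\cI u|_\alpha\le\varepsilon|u|_{2+\alpha}+C_\varepsilon|u|_0,\qquad
 |Q^{h,\sigma}u|_\alpha\le C|u|_{1+\alpha}+CF(h)|u|_\alpha ,
\]
with constants independent of $h$ and $\sigma$.
\end{lemma}

\begin{proof}
The maps $(t,x)\mapsto(t,x+r\xi(t,x,z))$ are Lipschitz for the parabolic distance, uniformly in $r\in[0,1]$ and $z\in\operatorname{supp}\nu$. Also $|\xi(\cdot,z)|_\alpha\le C|z|$. Taylor's formula with integral remainder therefore gives
\[
 |\Dx u(\cdot,z)|_\alpha\le C\min\{|u|_\alpha,\,|z||Du|_\alpha\},\qquad
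 |(\Dx u-\xi'Du)(\cdot,z)|_\alpha\le C|z|^2|D^2u|_\alpha .
\]
Hence $|\cI u|_\alpha\le C|u|_{2+\alpha}\int_{|z|\le r}|z|^2d\nu+C\nu(|z|>r)|u|_{1+\alpha}$. Take $r$ small and interpolate to obtain the first estimate.

For the second, substitute $A_h=\Psi_h-\theta h'y$ in \eqref{Q}. Then use $\int\Psi_h\,d\sigma\le F(h)$ and
\begin{equation}\label{CS}
 \int|y||z|\,d\sigma\le\Big(\int|y|^2d\mu\int|z|^2d\nu\Big)^{1/2}.\qedhere
\end{equation}
\end{proof}

The same substitution gives the decomposition
\begin{equation}\label{dec}
 Q^{h,\sigma}u=P^{h,\sigma}u+\int\Psi_h(y)\,u(t,x+\xi(t,x,z))\,d\sigma+u(t,x)\int\Psi_h\,d(\mu-\sigma_1),
\end{equation}
where
\[
 P^{h,\sigma}u=\theta g_1u-\theta h'\Sigma\Lambda'Du-\theta\int h'y\,\Dx u\,d\sigma .
\]
When $u>0$, the last two terms of \eqref{dec} integrate the convex function $h\mapsto\Psi_h$ against positive weights.

\begin{lemma}\label{loc}
Let $M^{-1}\le u\le M$ and $|Du|_0<\infty$. There is a constant $C$, depending only on $M$ and the data, such that $R(u):=C(1+|Du|_0)\ge F(h^\circ)$ and
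\[
 Q^{h,\sigma}u>Q^{h^\circ,\rho}u\qquad\text{whenever }R(u)<F(h)<\infty\text{ and }\sigma,\rho\in\Gamma .
\]
In particular $Hu=H_{R(u)}u$ and $H_Ru=H_{R\wedge R(u)}u$.
\end{lemma}

\begin{proof}
By \eqref{CS}, $|P^{h,\sigma}u|\le C(M+|Du|_0)$. The sum of the last two terms of \eqref{dec} lies between $F(h)/M$ and $MF(h)$.
\end{proof}

\subsection{Comparison}
\begin{lemma}\label{comp}
Let $u,v$ be bounded and continuous on $[t_0,T]\times\R^n$, together with their derivatives $\partial_t,D,D^2$. If
\[
 \partial_tu+\cL u+H_Ru\ \ge\ 0\ \ge\ \partial_tv+\cL v+H_Rv
\]
and $u(T,\cdot)\le v(T,\cdot)$, then $u\le v$.
\end{lemma}

\begin{proof}
The difference $w=u-v$ satisfies
\begin{equation}\label{sub}
 \partial_tw+\cL w+\sup_{\cJ_R\times\cK}Q^{h,\sigma}w\ge0 .
\end{equation}
Put $\mathcal G=\cL+Q^{h,\sigma}-\theta g$. At a global maximum of a function $f$ we have $Df=0$, $D^2f\le0$ and $\Dx f\le0$. Since $A_h\ge-1$ and $\sigma_2\le\nu$, at such a point $\int A_h\Dx f\,d\sigma\le-\int\Dx f\,d\nu$, and hence $\mathcal Gf\le0$.

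Let $\phi(x)=(1+|x|^2)^{1/2}$. There is a constant $C$ with $|\mathcal G\phi|\le C$ and $|\theta g|\le C$ for all $(h,\sigma)\in\cJ_R\times\cK$. Take $\lambda>2C$ and set $\bar w=e^{-\lambda(T-t)}w$. If $\bar w-\varepsilon\phi$ is positive somewhere, it has a positive maximum at a point with $t<T$. At that point $\bar w>\varepsilon$ and $\partial_t\bar w+\mathcal G\bar w\le C\varepsilon$, so
\[
 e^{-\lambda(T-t)}(\partial_tw+\cL w+Q^{h,\sigma}w)\le C\varepsilon-(\lambda-C)\bar w\le-(\lambda-2C)\varepsilon
\]
for all $(h,\sigma)$. This contradicts \eqref{sub}. Now let $\varepsilon\downarrow0$.
\end{proof}

\subsection{The Truncated Equation}
\begin{lemma}\label{trunc}
Equation \eqref{HJB} with $H_R$ in place of $H$ has a solution $u_R\in\mathcal C^{2+\alpha}$. It satisfies $M^{-1}\le u_R\le M$ with $M$ independent of $R$.
\end{lemma}

\begin{proof}
Consider a strip $[t_1-\tau,t_1]\times\R^n$ and terminal data $\psi\in C^{2+\alpha}(\R^n)$. Let $\mathcal Tw$ be the solution of
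\[
 \partial_tu+\cL_0u=-\cI w-H_Rw,\qquad u(t_1,\cdot)=\psi .
\]
Suprema and infima preserve uniform H\"older bounds. So Lemma \ref{est}, \eqref{schauder} and interpolation give
\[
 |\mathcal Tw|_{2+\alpha}\le C_0|\psi|_{2+\alpha}+\tfrac14|w|_{2+\alpha}+C_1|w|_0 ,
\]
where $C_1$ depends on $R$ but not on $\psi$ or on the strip. If $w(t_1,\cdot)=\psi$, then $|w|_0\le|\psi|_0+\tau|w|_{2+\alpha}$. For $\tau\le1/(4C_1)$, therefore, $\mathcal T$ maps the nonempty convex set
\[
 B=\big\{w:\ w(t_1,\cdot)=\psi,\ |w|_{2+\alpha}\le2(C_0+C_1)|\psi|_{2+\alpha}\big\}
\]
into itself.

This set is compact for locally uniform convergence of $w,\partial_tw,Dw,D^2w$. If $w_j\to w$ in $B$, then $\cI w_j+H_Rw_j\to\cI w+H_Rw$ pointwise, because the factor jumps are bounded. Every limit point of $\mathcal Tw_j$ thus solves the linear problem defining $\mathcal Tw$, so $\mathcal T$ is continuous. The Schauder--Tychonoff theorem gives a fixed point. Finitely many strips cover $[0,T]$, and the equation makes $\partial_tu$ continuous where they meet.

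Finally, put $g_0=\sup|g_1|+F(h^\circ)/\theta$. Then $|\inf_{\cJ_R}g|\le g_0$. Hence $e^{-\theta g_0(T-t)}$ is a subsolution and $e^{\theta g_0(T-t)}$ is a supersolution. By Lemma \ref{comp} we may take $M=e^{\theta g_0T}$.
\end{proof}

\subsection{Removal of the Truncation}
\begin{proposition}\label{exist}
Equation \eqref{HJB} has exactly one solution in $\mathcal C_+$. It lies in $\mathcal C^{2+\alpha}$ for every $\alpha\in(0,1)$.
\end{proposition}

\begin{proof}
Put $\mathcal N=|u_R|_{2+\alpha}\ge1$. In this proof no constant depends on $R$. Since $|u_R|_0\le M$, elementary interpolation gives
\[
 |Du_R|_0\le C\mathcal N^{1/2},\qquad
 |u_R|_\alpha\le C\big(1+|Du_R|_0^\alpha+|\partial_tu_R|_0^{\alpha/2}\big)\le C\mathcal N^{\alpha/2}.
\]
By Lemmas \ref{loc} and \ref{est},
\[
 |H_Ru_R|_\alpha\le C|u_R|_{1+\alpha}+C(1+|Du_R|_0)|u_R|_\alpha\le C|u_R|_{1+\alpha}+C\mathcal N^{(1+\alpha)/2}.
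\]
Inserting this and the bound on $\cI$ into \eqref{schauder} and interpolating, we obtain
\[
 \mathcal N\le C+\tfrac12\mathcal N+C\mathcal N^{(1+\alpha)/2}.
\]
As $\alpha<1$, the numbers $\mathcal N$, and hence $R(u_R)$, are bounded independently of $R$. For large $R$ we thus have $H_Ru_R=Hu_R$, so $u_R$ solves \eqref{HJB}.

By Lemma \ref{loc}, two solutions in $\mathcal C_+$ solve a common truncated equation. They coincide by Lemma \ref{comp}. In particular the solution does not depend on $\alpha$.
\end{proof}

\section{Identifying the Optimal Strategy and the Extremal Markets}\label{s5}
\subsection{The Local Game}
We use the following selection theorem \cite[Proposition 7.33]{BS}. If $f$ is lower semicontinuous on the product of a metrizable space and a compact metrizable space, then a minimizer in the second variable can be chosen as a Borel function of the first.

\begin{proposition}\label{local}
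There are maps $(\hat h,\hat\sigma)$ and $(\check h,\check\sigma)$ from $[0,T]\times\R^n$ to $\cJ_R\times\cK$, for some finite $R$, such that
\begin{equation}\label{locsad}
 Q^{\hat h,\sigma}u^-\le H^-u^-\le Q^{h,\hat\sigma}u^-,\qquad Q^{\check h,\check\sigma}u^+=H^+u^+
\end{equation}
at every point, for all $\sigma\in\cK$ and all $h\in\cJ$ with $F(h)<\infty$. All four maps are Borel. The map $\hat h$ is H\"older continuous and is the unique minimizer in $H^-u^-$.
\end{proposition}

\begin{proof}
Let $u=u^\pm$ and $R=R(u^-)\vee R(u^+)$. By Lemma \ref{loc} it is enough to consider $h\in\cJ_R$. The function $q(t,x,h,\sigma)=Q^{h,\sigma}u(t,x)$ has three properties.

(a) For fixed $h$, it is affine in $\sigma$ and jointly continuous in $(t,x,\sigma)$. This follows from Lemmas \ref{HL} and \ref{est}, since $A_h\in L^1(\mu)+L^2(\mu)$.

(b) It is jointly lower semicontinuous. To see this, replace $\Psi_h$ by $\Psi_h\wedge j$ in the last two terms of \eqref{dec}. Since $\Psi_h\wedge j\le C_j|y|^2$, the map $h\mapsto\Psi_h\wedge j$ is continuous into $L^1(\mu)$. By Lemma \ref{HL} the resulting functions are jointly continuous. They increase to $q$ because $u>0$.

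(c) There is $c>0$ such that $q-c|h|^2$ is convex in $h$. This follows from \eqref{dec}, $\inf u>0$ and $\Sigma\Sigma'\ge\eta I$.

Property (b) and the selection theorem give $(\check h,\check\sigma)$. Now take $u=u^-$. The function $q$ is real-valued, convex and lower semicontinuous in $h$, and affine and continuous in $\sigma$, on a product of compact convex sets. Sion's minimax theorem \cite{Sion} gives $H^-u=\max_\sigma\min_hq$. By (a), $\min_hq$ is upper semicontinuous in $(t,x,\sigma)$, so it has a Borel maximizer $\hat\sigma$. By (b) and (c), $\bar q=\max_\sigma q$ has a unique minimizer $\hat h$. This proves \eqref{locsad}.

Let $p_1,p_2$ be points of $[0,T]\times\R^n$ at parabolic distance $\delta$. By (c) and Lemma \ref{est},
\[
 c|\hat h(p_1)-\hat h(p_2)|^2\le\bar q(p_1,\hat h(p_2))-\bar q(p_1,\hat h(p_1))\le2\sup_{h\in\cJ_R}|\bar q(p_1,h)-\bar q(p_2,h)|\le C\delta^\alpha .\qedhere
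\]
\end{proof}

\subsection{Verification}
We work under the original probability measure of each market, so no change of measure has to be justified.

\begin{lemma}\label{ito}
Let $u\in\mathcal C_+$ and let $h$ be a strategy in a market with co-jump intensity $\sigma_s$. Put $U=V^{-\theta}$ and $D_s=(\partial_tu+\cL u+Q^{h_s,\sigma_s}u)(s,X_{s-})$.
\begin{enumerate}[(i)]
\item If $F(h_s)$ is bounded and $D\le0$ a.e., then $U_su(s,X_s)$ is a supermartingale.
\item If $\E U_T<\infty$, then $F(h_s)<\infty$ a.e. If in addition $D\ge0$ a.e., then $U_su(s,X_s)$ is a submartingale.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), $\mu\{y:h_s'y=-1\}=0$, so $V$ and $V_-$ never vanish.

In case (ii), write $V=e^{\int(a_0+h'\hat a)ds}\mathcal E$. The first factor is bounded above and away from zero, and $\mathcal E$ is a nonnegative local martingale, hence a supermartingale. Since $\mathcal E_T>0$, again $V$ and $V_-$ never vanish. For every stopping time $\tau$, Jensen's inequality gives $\mathcal E_\tau^{-\theta}\le\E[\mathcal E_T^{-\theta}\mid\mathcal F_\tau]$. So $U$ is of class (D).

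In both cases It\^o's formula gives
\[
 U_s=1+\int_t^s\theta U_{r-}\big[g_1\,dr-h_r'\Sigma\,dW_r-h_r'\,dL_r\big]+\sum_{t<r\le s}U_{r-}\Psi_{h_r}(\Delta L_r).
\]
In case (ii), $U$ is a special semimartingale because it is of class (D). The increasing sum is then locally integrable, and its compensator $\int U_{r-}F(h_r)\,dr$ is finite. Thus $\int_t^TF(h_r)\,dr<\infty$ a.s.\ in both cases, and $U$ has drift $\theta gU$.

The process $u(s,X_s)$ has drift $\partial_tu+\cL u$. Its covariation with $U$ is
\[
 -\theta\int_t^sU_{r-}h_r'\Sigma\Lambda'Du\,dr+\sum_{t<r\le s}U_{r-}A_{h_r}(\Delta L_r)\,\Dx u(r,X_{r-},\Delta Z_r).
\]
Only co-jumps contribute to the sum. Since $\int|A_h\Dx u|\,d\sigma\le C(1+F(h))$, its compensator is $\int U_{r-}\int A_{h_r}\Dx u\,d\sigma_r\,dr$. By the product rule, $U_su(s,X_s)-\int_t^sU_{r-}D_r\,dr$ is a local martingale. Assertion (i) follows from nonnegativity, and (ii) from the class (D) property.
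\end{proof}

\begin{proposition}\label{verif}
The inequalities \eqref{saddle} and part 3 of Theorem \ref{main} hold.
\end{proposition}

\begin{proof}
Take $u=u^-$. By \eqref{locsad}, the feedback $\hat h$ has $D\le0$ in every market of $\mathfrak M(\cK)$. Hence $\E V_T^{-\theta}\le u^-(t,x)$. In the market $\hat\fm$ supplied by Lemma \ref{markets}, every strategy with $\E V_T^{-\theta}<\infty$ has $D\ge0$. Hence $\E V_T^{-\theta}\ge u^-(t,x)$ for all strategies there. This is \eqref{saddle}, and it shows that $\Phi^-$ is the smallest value.

Take $u=u^+$. Now $D\ge0$ in every market of $\mathfrak M(\cK)$, for every strategy with $\E V_T^{-\theta}<\infty$. Also $D=0$ for $\check h$ in a market $\check\fm$ with intensity $\check\sigma(s,X_{s-})$. So $\Phi^+$ is the largest value.

Finally, toss a coin, observed at time $t$, which selects $\hat\fm$ with probability $p$ and $\check\fm$ otherwise. The result is a market in $\mathfrak M(\cK)$ with $\inf_h\E V_T^{-\theta}=pu^-+(1-p)u^+$. Every intermediate value is therefore attained.
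\end{proof}

\section{Constant Couplings}\label{s6}
From now on $u^\pm$, $\Phi^\pm$ and $\hat h$ refer to $\cK=\Gamma$. For $\sigma\in\Gamma$, Theorem \ref{main} with $\cK=\{\sigma\}$ gives a Hamiltonian $H_\sigma$, a solution $u_\sigma$, a value $\Phi_\sigma$ and an optimal feedback $h_\sigma$. We have $\Phi^-\le\Phi_\sigma\le\Phi^+$. In particular, $\Phi_0$ and $h_0$ are the value and the strategy in the model without co-jumps.

\subsection{When Is a Constant Coupling Extremal?}
\begin{lemma}\label{support}
For $s>t$, the law of $X_s$ has support $\R^n$.
\end{lemma}

\begin{theorem}\label{rigid}
Let $\sigma\in\Gamma$, $t<T$ and $x\in\R^n$.
\begin{enumerate}[(i)]
\item $\Phi_\sigma(t,x)=\Phi^-(t,x)$ if and only if $\sigma$ maximizes $\rho\mapsto\int A_{h_\sigma}\Dx u_\sigma\,d\rho$ over $\Gamma$ at every point of $(t,T)\times\R^n$.
\item If $\Phi_\sigma(t,x)=\Phi^+(t,x)$, then $\sigma$ minimizes this functional at every such point.
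\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $\sigma$ is a maximizer at every point of $(t,T)\times\R^n$. There
\[
 H_\sigma u_\sigma\le H^-u_\sigma\le\max_\rho Q^{h_\sigma,\rho}u_\sigma=Q^{h_\sigma,\sigma}u_\sigma=H_\sigma u_\sigma .
\]
So $u_\sigma$ solves the equation for $u^-$ after time $t$. By Lemmas \ref{loc} and \ref{comp} and continuity, $u_\sigma=u^-$ on $[t,T]\times\R^n$.

For the other implications, work in a market with constant intensity $\sigma$. In (i), use the strategy $\hat h$ and put $w=u^--u_\sigma$. In (ii), use $h_\sigma$ and put $w=u_\sigma-u^+$. In both cases $w\ge0$ and $w(t,x)=0$. Lemma \ref{ito} shows that $U_sw(s,X_s)$ is a supermartingale minus a submartingale, and so is a supermartingale. Therefore $w(s,X_s)=0$ a.s., and Lemma \ref{support} gives $w=0$ on $(t,T]\times\R^n$.

The two Hamiltonians consequently agree at $u_\sigma$ on this strip. In (i), equality holds throughout
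\[
 H_\sigma u_\sigma\le Q^{\hat h,\sigma}u_\sigma\le\max_\rho Q^{\hat h,\rho}u_\sigma=H^-u_\sigma ,
\]
so $\hat h=h_\sigma$ and $\sigma$ is a maximizer. In (ii), $Q^{h_\sigma,\sigma}u_\sigma=H^+u_\sigma\le Q^{h_\sigma,\rho}u_\sigma$ for all $\rho$.
\end{proof}

The solvency region $\{h:1+h'y\ge0\text{ on }\operatorname{supp}\mu\}$ is bounded, as it is taken to be in \cite{DL}, exactly when
\begin{equation}\label{two}
 \mu\{h'y>0\}>0\quad\text{and}\quad\mu\{h'y<0\}>0\qquad\text{for all }h\ne0 .
\end{equation}

\begin{corollary}\label{strict}
Assume \eqref{two}. Suppose that at some point of $(t,T)\times\R^n$ we have both $h_0\neq0$ and $\nu\{\Dx\Phi_0\ne0\}>0$. Then
\[
 \Phi^-(t,x)<\Phi_0(t,x)<\Phi^+(t,x)\qquad\text{for every }x .
\]
\end{corollary}

\begin{proof}
At that point $A_{h_0}$ takes both signs and $\Dx u_0$ does not vanish $\nu$-a.e. So $\langle A_{h_0},\Dx u_0\rangle$ and $\langle A_{h_0},-\Dx u_0\rangle$ are both positive. By Lemma \ref{HL}, $\sigma=0$ is neither a maximizer nor a minimizer.
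\end{proof}

\begin{example}\label{ex}
Let $m=n=d=1$, $b=0$, $\Lambda=(1,0)$, $\Sigma=(0,1)$ and $\xi=z$. Take $\nu=\delta_1$, $\mu=\delta_{-1/2}$, $a=a_0=\cos\pi x$ and $\cJ=[\frac12,1]$. Then $\Phi^-<\Phi_\sigma<\Phi^+$ on $[0,T)\times\R$ for \emph{every} $\sigma\in\Gamma$.

Indeed, $\Gamma=\{p\,\delta_{(-1/2,1)}:0\le p\le1\}$ and $A_h(-\frac12)>0$ on $\cJ$. By uniqueness $u_\sigma$ has period $2$ in $x$, so $u_\sigma(s,x+1)-u_\sigma(s,x)$ changes sign when $x$ increases by $1$. If this difference is nonzero, the extremal $p$ is $0$ at one of the two points and $1$ at the other. By Theorem \ref{rigid}, an extremal $\sigma$ would thus force $u_\sigma$ to have period $1$ near time $T$. This is impossible, since the equation gives $\partial_tu_\sigma(T,x)=\theta\cos\pi x+\text{const}$.
\end{example}

\subsection{Monotone Markets}
Let $m=n=d=1$. For $r>0$ put $q_\mu(r)=(y^+)^*(r)$ and $q_\mu(-r)=-(y^-)^*(r)$, and define $q_\nu$ likewise. Let $\sigma^\uparrow$ and $\sigma^\downarrow$ be the restrictions to $\mathbf Y\times\mathbf Z$ of the images of Lebesgue measure on $\R\setminus\{0\}$ under
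\[
 r\mapsto(q_\mu(r),q_\nu(r))\qquad\text{and}\qquad r\mapsto(q_\mu(r),q_\nu(-r)).
\]
Both belong to $\Gamma$. They correspond to the L\'evy copulas of complete positive and complete negative dependence \cite{KT}, and depend only on $\mu$ and $\nu$.

\begin{theorem}\label{mono}
Let $m=n=d=1$ and $\cJ\subset[0,1]$. Suppose that $\Sigma$ does not depend on $x$, that $a_0$, $a$ and $x+\xi(t,x,z)$ are nondecreasing in $x$, and that $\xi$ is nondecreasing in $z$. Then $\Phi^-=\Phi_{\sigma^\uparrow}$ and $\Phi^+=\Phi_{\sigma^\downarrow}$, for every $\theta>0$ and $T$.
\end{theorem}

\begin{proof}
Fix $\sigma\in\Gamma$ and a market with this constant intensity. Solve \eqref{X} from $x_1<x_2$ with the same noise. The difference of the two solutions satisfies a linear equation whose coefficients are difference quotients of $b,\Lambda,\xi$. The jump coefficient is at least $-1$ and at most $K|z|$ in modulus. The difference is therefore $x_2-x_1$ times a nonnegative stochastic exponential. For any strategy,
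\[
 V_T=\exp\Big(\int_t^T[(1-h_s)a_0+h_sa](s,X_s)\,ds\Big)\,\mathcal E_T ,
\]
where $\mathcal E$, the stochastic exponential of $\int h\Sigma\,dW+\int h\,dL$, does not involve $X$. So $\Phi_\sigma$ is nondecreasing in $x$.

It follows that $k=\Dx u_\sigma(t,x,\cdot)$ is nonincreasing and vanishes at $0$. The same is true of $f=A_h$ for $h\in\cJ$. For such functions, equimeasurability gives $f(q_\mu(-r))=(f^+)^*(r)$ and $f(q_\mu(r))=-(f^-)^*(r)$ for a.e.\ $r>0$, and likewise for $k$. Hence
\[
 \int fk\,d\sigma^\uparrow=\langle f,k\rangle,\qquad\int fk\,d\sigma^\downarrow=-\langle f,-k\rangle .
\]
By \eqref{explicit}, $u_{\sigma^\uparrow}$ solves the equation for $u^-$ and $u_{\sigma^\downarrow}$ solves the equation for $u^+$. Uniqueness completes the proof.
\end{proof}

\section{The Robust Portfolio}\label{s7}
Fix $(t,x)$ and put
\[
 \beta=\hat a-\theta\Sigma\Lambda'D\Phi^-,\qquad k(z)=e^{-\theta\Dx\Phi^-(t,x,z)}-1 .
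\]
Thus $\beta$ is the risk premium corrected for diffusive hedging, and $k(z)>0$ when the factor jump $z$ lowers the value. Dividing \eqref{explicit} by $\theta u^-$, we see that $\hat h(t,x)$ is the minimizer over $\cJ$ of the convex function
\begin{equation}\label{G}
 G(h)=\tfrac12(\theta+1)h'\Sigma\Sigma'h-h'\beta+\tfrac1\theta F(h)+\tfrac1\theta\langle A_h,k\rangle .
\end{equation}
The last term is absent without co-jumps. It weights the portfolio's losses according to their rank, and so it can have kinks where ranks are tied.

\begin{proposition}\label{cash}
Suppose $0$ is interior to $\cJ$. Then $\hat h(t,x)=0$ if and only if $\beta$ belongs to the compact convex set
\[
 \mathcal Z=\Big\{-\int y\,k(z)\,d\sigma:\ \sigma\in\Gamma\Big\}.
\]
If \eqref{two} holds and $\nu\{k\neq0\}>0$, then $\mathcal Z$ is a neighbourhood of $0$.
\end{proposition}

\begin{proof}
By Assumption \ref{A3}, $\mu$ has bounded support, so $F(\varepsilon v)=O(\varepsilon^2)$ for each $v\in\R^m$. Also $|\int\Psi_hk\,d\sigma|\le F(h)\sup|k|$. The derivative of $G$ at $0$ in the direction $v$ is therefore
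\[
 -v'\beta+\langle-v'y,k\rangle=-v'\beta+\max_{\zeta\in\mathcal Z}v'\zeta .
\]
This is nonnegative for all $v$ exactly when $\beta\in\mathcal Z$. Under the last two hypotheses, $\langle-v'y,k\rangle>0$ for every $v\ne0$.
\end{proof}

We now turn to credit products. Consider $m\ge2$ bonds, each of which loses a fraction $\ell\in(0,1)$ of its value at credit events of intensity $\lambda>0$, with no two bonds hit at once. Thus
\begin{equation}\label{credit}
 \mu=\lambda\sum_{i=1}^m\delta_{-\ell e_i},\qquad\cJ=\{h\ge0:\one'h\le1\}.
\end{equation}
Assume that $\Sigma\Sigma'$ is invariant under permutations of the assets. The premia are arbitrary. Put
\[
 c_j=\int_{(j-1)\lambda}^{j\lambda}(k^+)^*(r)\,dr,\qquad j=1,\dots,m,
\]
so that $c_1\ge\dots\ge c_m\ge0$. A bar denotes the mean of the coordinates of a vector.

\begin{theorem}\label{equal}
In the model \eqref{credit} with permutation-invariant $\Sigma\Sigma'$, suppose that $\bar\beta>\ell\bar c$ at $(t,x)$. Let $\kappa\in[0,1/m]$ minimize $G(\kappa\one)$. Then $\kappa>0$, and $\hat h(t,x)=\kappa\one$ if and only if $\beta-\bar\beta\one$ lies in the permutohedron $\mathcal P(t,x)$, the convex hull of the coordinate permutations of
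\[
 \ell(1-\ell\kappa)^{-\theta-1}(c-\bar c\one).
\]
\end{theorem}

\begin{proof}
Put $f(r)=(1-\ell r)^{-\theta}-1$, and let $h_{[1]}\ge\dots\ge h_{[m]}$ be the ordered weights. Since $A_h(-\ell e_i)=f(h_i)\ge0$,
\begin{equation}\label{sorted}
 \langle A_h,k\rangle=\sum_{j=1}^mc_jf(h_{[j]}).
\end{equation}
The first and third terms of \eqref{G} are smooth and symmetric, with zero gradient at $0$. The derivative of $r\mapsto G(r\one)$ at $0$ is therefore $m(\ell\bar c-\bar\beta)<0$, so $\kappa>0$. Let $\gamma$ be its derivative at $\kappa$.

Write a direction as $v=\bar v\one+w$ with $\one'w=0$. The gradient of a smooth symmetric function at $\kappa\one$ is parallel to $\one$. So \eqref{sorted} shows that the directional derivative of $G$ at $\kappa\one$ equals
\[
 \bar v\gamma+\Big[\ell(1-\ell\kappa)^{-\theta-1}\sum_j(c_j-\bar c)w_{[j]}-w'(\beta-\bar\beta\one)\Big].
\]
As $\kappa>0$, every $w$ is feasible. By the choice of $\kappa$, $\bar v\gamma\ge0$ for every feasible $v$. Hence $\kappa\one$ is optimal exactly when the bracket is nonnegative for all $w$. The first term of the bracket is the support function of $\mathcal P(t,x)$ at $w$, which proves the claim.
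\end{proof}

Suppose, for instance, that $\nu$ is a single atom of mass $\lambda_X\le\lambda$. Then $c=(\lambda_Xk^+,0,\dots,0)$, and the criterion reads
\[
 \bar\beta-\min_i\beta_i\ \le\ \frac{\lambda_X\,\ell\,k^+}{m\,(1-\ell\kappa)^{\theta+1}} .
\]
The least favourable market attaches the adverse factor jump to a credit event of the largest holding, and the investor responds by levelling the holdings. Without co-jumps, the same calculation with $c=0$ shows that equal positive weights require exactly equal corrected premia. Penalties of the sorted form \eqref{sorted} are known to create ties when imposed as regularizers \cite{KLBP}. Here the penalty is produced by the model.

\begin{remark}
The permutohedron can have nonempty relative interior. Take the factor and the rate $a_0$ of Example \ref{ex}, with $\Sigma\Lambda'=0$, constant $\Sigma$, $\lambda\ge1$, and $\hat a$ a positive constant multiple of $\one$. Then $\hat h$ is equally weighted by symmetry. Near time $T$ we have $\bar\beta>\ell\bar c$, because $k\to0$ uniformly. The periodicity argument of the example shows that $k>0$, and so $c_1>c_m$, on a nonempty open set of such points.

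Add to $\hat a$ any sufficiently small Lipschitz perturbation whose coordinates sum to zero and which has compact support in this set. By Theorem \ref{equal}, $H^-u^-$ does not change. By uniqueness, neither the robust value nor the robust strategy changes, although the bonds now earn different premia.
\end{remark}

\section{Conclusion}
The exclusion of simultaneous jumps selects one value from an interval of values, all compatible with the same factor dynamics and the same price characteristics. Under Assumptions \ref{A1}--\ref{A3}, both ends of this interval are smooth and attained, and a single feedback strategy guarantees the lower end under every coupling. The optimization over couplings reduces to a one-dimensional rearrangement, whatever the numbers of assets and factors.

The proofs use the compactness of the constraints, the nondegeneracy of the diffusion, and a law of price jumps that does not depend on the factors. We have not treated the problem without these hypotheses, nor its long-horizon limit.

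\appendix
\section{Proofs of the Auxiliary Lemmas}

\begin{proof}[Proof of Lemma \ref{markets}]
The compensator of $\sum(|\Delta L|^2+|\Delta Z|^2)$ is a constant multiple of elapsed time. The jump measure of $(L,Z)$ therefore has a compensator $\pi_s(dy,dz)\,ds$ with $\pi$ a predictable kernel \cite[II.2.9]{JS}. Its marginals on $\mathbf Y$ and $\mathbf Z$ compensate the jumps of $L$ and $Z$. Testing on a countable determining class shows that they equal $\mu$ and $\nu$ for a.e.\ $(\omega,s)$. Let $\sigma_s$ be the restriction of $\pi_s$ to $\mathbf Y\times\mathbf Z$, set equal to $0$ on the exceptional set.

For the converse, disintegration of kernels \cite[Chapter 1]{Kal} gives a Borel subprobability kernel $p$ and a Borel function $r$ with values in $[0,1]$ such that
\[
 \sigma(s,x;dy,dz)=p(s,x,z;dy)\,\nu(dz),\qquad\mu(dy)-\sigma_1(s,x;dy)=r(s,x,y)\,\mu(dy).
\]
Complete $p$ to a probability kernel by adding mass at $0$. Choose a Borel function $\gamma(s,x,z,v)$ having this law when $v$ is uniform on $[0,1]$.

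Take $W$ and Poisson measures $N_1,N_2$, all independent, with intensities $\nu(dz)\,dv\,ds$ and $\mu(dy)\,dv\,ds$. Define $Z=\int z\,d\tilde N_1$, solve \eqref{X}, and then put
\[
 L=\int\gamma(s,X_{s-},z,v)\,d\tilde N_1+\int y\,1_{\{v\le r(s,X_{s-},y)\}}\,d\tilde N_2 .
\]
This is a purely discontinuous square-integrable martingale whose jump measure has compensator $\mu(dy)\,ds$. Its characteristics are deterministic, so it is a L\'evy process in the given filtration \cite[II.4.19]{JS}. Its common jumps with $Z$ have intensity $\sigma(s,X_{s-})$ by construction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{HL}]
Convexity is clear. Since $\sigma(K_1\times K_2)\le\mu(K_1)$ for compact sets $K_1,K_2$, the set $\Gamma$ is relatively compact in the vague topology, which is metrizable. The inequality $\int f(y)\chi(z)\,d\sigma\le\int f\,d\mu$, for $f\ge0$ and $0\le\chi\le1$ continuous with compact support, passes to vague limits. Letting $\chi\uparrow1$, and arguing symmetrically for $\nu$, we see that $\Gamma$ is closed.

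Uniformly on $\Gamma$, the integral $\int|fk|\,d\sigma$ is bounded by $\|f\|_{L^2}\|k\|_{L^2}$ and by $\|f\|_{L^1}\|k\|_{L^\infty}$. The first bound and approximation by compactly supported continuous functions give continuity for $f,k\in L^2$. The second extends it to $f\in L^1$.

Next, $fk\le f^+k^++f^-k^-$, and
\[
 \int f^+k^+d\sigma\le\int_0^\infty\!\!\int_0^\infty\min\{\mu(f>r_1),\nu(k>r_2)\}\,dr_1dr_2=\int_0^\infty(f^+)^*(k^+)^*dr .
\]
The negative parts are treated in the same way, so $\int fk\,d\sigma\le\langle f,k\rangle$.

To attain the bound, disintegrate $\mu$ along $f^\pm$. Let $p^\pm(r,\cdot)$ be the conditional law given $f^\pm=(f^\pm)^*(r)$ when this number is positive, and the zero measure otherwise. Then $\int_0^\infty p^\pm(r,\cdot)\,dr$ is the restriction of $\mu$ to $\{f^\pm>0\}$. Define $q^\pm$ from $k$ and $\nu$ likewise. The measure $\int_0^\infty(p^+\otimes q^++p^-\otimes q^-)\,dr$ belongs to $\Gamma$ and gives equality. Replacing $k$ by $-k$ yields the minimum.
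\end{proof}

\begin{proof}[Proof of Lemma \ref{support}]
Let $B$ be an open ball with centre $x_1$. Add the drift $-\lambda(X-x_1)$ to \eqref{X}, with $\lambda\ge1$, and call the solution $X^\lambda$. It\^o's formula and the boundedness of the coefficients give
\[
 \E|X_s^\lambda-x_1|^2\le e^{-\lambda(s-t)}|x-x_1|^2+C/\lambda .
\]
So $X_s^\lambda\in B$ with positive probability when $\lambda$ is large. This remains true if $X-x_1$ in the added drift is replaced by its projection on a sufficiently large ball, since the two solutions agree until they leave that ball. The added drift is now bounded, and $\Lambda\Lambda'\ge\eta I$. Girsanov's theorem removes it under an equivalent measure without changing the law of $Z$. By uniqueness in law, $X_s\in B$ with positive probability.
\end{proof}

\end{document}
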